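\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{frontmatter}

\title{On necessary and sufficient conditions for the uniqueness of Filippov and Carath\'eodory solutions of bimodal piecewise affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give necessary and sufficient conditions under which a possibly discontinuous bimodal piecewise affine system has a right-unique Filippov solution from every initial state. This closes the gap between the necessary and the sufficient conditions of Thuan and Camlibel. The conditions can be checked by linear algebra, and they extend to systems with real-analytic inputs. We also decide right-uniqueness at each individual state outside an explicit affine set, which is empty whenever the known necessary conditions hold. Outside this set, a state from which neither mode can continue has a unique sliding solution if the order of sliding is at most two, and uncountably many Zeno solutions otherwise. Finally, we characterize existence and right-uniqueness of Carath\'eodory solutions without excluding Zeno behavior in advance.
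\end{abstract}

\begin{keyword}
Piecewise affine systems, well-posedness, Filippov solutions, Carath\'eodory solutions, higher order sliding, Zeno behavior.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A bimodal piecewise affine system follows one affine vector field on one side of a hyperplane and another one on the other side. Linear plants under relay feedback and simple models of dry friction are of this form. Since the two vector fields need not agree on the hyperplane, the system is usually read as a differential inclusion \cite{cortes,filippov}. Solutions in the sense of Filippov then always exist, but the initial state need not determine them.

The closest earlier work on this question is that of Thuan and Camlibel \cite{tc}. Their main theorem compares the successive derivatives of the switching function along the two modes. It settles right-uniqueness when these derivatives match to all orders, up to a triangular transformation. When the matching stops at a finite order, it gives only necessary conditions. One of these conditions is shown in \cite{tc} to be sufficient at order one, and at order two for initial states outside a certain set $\Omega$. An example from \cite{phn} shows that it is not sufficient at order three.

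The aim of this paper is to replace these results by a single equivalence, valid for every bimodal piecewise affine system. Three facts are needed. First, at order two uniqueness also holds on $\Omega$. Second, at every order $k\geq3$, uniqueness fails as soon as the $k$th derivatives along both modes push towards the hyperplane at a state where the lower derivatives vanish. Third, at every finite order there is a borderline class of systems whose solutions are nevertheless unique. We prove these facts state by state. This also locates the states at which solutions branch, for all systems that meet the necessary conditions of \cite{tc}. The equivalence extends to bimodal systems with real-analytic inputs; the inclusion of inputs is one of the directions proposed in \cite{tc}.

The loss of uniqueness at orders $k\geq 3$ is caused by Zeno behavior: solutions leave the hyperplane through infinitely many switchings that accumulate at the initial time. These are Carath\'eodory solutions, so we obtain a well-posedness criterion for that solution concept as well.

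Several special cases and related problems have been treated before. Forward Carath\'eodory solutions, which exclude such accumulations by definition, were studied in \cite{imura} for piecewise linear systems, and forward solutions of relay systems in \cite{lootsma}. Well-posedness conditions in the Carath\'eodory setting for affine systems with two observable modes were given in \cite{sahan}. Filippov solutions of bimodal systems without affine terms are the subject of \cite{camlibel}. Linear relay systems of relative degree one and two were settled in \cite{phn}. For recent work on sliding along tangency sets we refer to \cite{carvalho,simpson}.

Our proofs build on two older ideas. The instability of relay systems of relative degree at least three goes back to Anosov \cite{anosov}; see also \cite{fridman,johansson}. We need a quantitative form of it that allows different system matrices in the two modes and a restoring term that vanishes at the initial state. At order two we use a variant of the energy function of \cite{tc}, divided by the leading power of the vanishing restoring term. This use of analyticity is borrowed from the uniqueness theory of impact problems \cite{ballard,percivale,schatzman}.

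Section~\ref{s:sys} fixes the system class and introduces the matching order. The uniqueness results are stated in Section~\ref{s:uni}, and those on switching behavior in Section~\ref{s:sw}. Section~\ref{s:pf} contains the proofs and Section~\ref{s:con} the conclusions.

\section{Bimodal piecewise affine systems}\label{s:sys}

Let $A_1,A_2\in\R^{n\times n}$, $e_1,e_2,c\in\R^n$ with $c\neq0$, and $f\in\R$. Put $F_i(x)=A_ix+e_i$ and $y(x)=c^Tx+f$. We study the inclusion
\begin{equation}\label{e:sys}
\dot x\in\begin{cases}\{F_1(x)\}&\text{if }y(x)<0\\ \conv\{F_1(x),F_2(x)\}&\text{if }y(x)=0\\ \{F_2(x)\}&\text{if }y(x)>0.\end{cases}
\end{equation}

\begin{definition}
An absolutely continuous function $x:[0,T]\to\R^n$ with $T>0$ is a \emph{Filippov solution} for the initial state $x(0)$ if
\begin{equation}\label{e:lam}
\dot x=\lambda F_1(x)+(1-\lambda)F_2(x)\quad\text{almost everywhere}
\end{equation}
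for a measurable $\lambda:[0,T]\to[0,1]$ that equals $1$ where $y(x(t))<0$ and $0$ where $y(x(t))>0$. It is a \emph{Carath\'eodory solution} if $\lambda$ can be chosen with values in $\{0,1\}$. It is a \emph{forward Carath\'eodory solution} if each $t<T$ has a right neighborhood on which $\lambda$ can be chosen identically $0$ or identically $1$.
\end{definition}

Filippov solutions exist for all initial states and extend to the whole real line \cite[\S7]{filippov}.

\begin{definition}
\emph{Right-uniqueness holds at} $\xi$ if any two Filippov solutions for the initial state $\xi$ agree on some interval $[0,\eps)$ with $\eps>0$.
\end{definition}

By time invariance, right-uniqueness at every state is the same as uniqueness for all positive times.

We write $v\succ0$ if $v\neq0$ and the first nonzero entry of $v$ is positive, and we use $\succeq$ and $\prec$ accordingly. The group of $j\times j$ lower triangular matrices with positive diagonal is denoted by $\cM_j$; rows and columns are numbered from $0$. Let $L_i\varphi=\nabla\varphi^TF_i$ and
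$$
y_i^j=L_i^jy,\qquad Y_i^j=\col(y_i^0,y_i^1,\ldots,y_i^j).
$$
Thus $y_i^0=y$ and $y_i^j(x)=c^TA_i^{j-1}(A_ix+e_i)$ for $j\geq1$.

Let $x_i(t;\xi)$ be the solution of $\dot x=F_i(x)$, $x(0)=\xi$. Mode $i$ is \emph{admissible} at $\xi$ if $(-1)^iy(x_i(t;\xi))\geq0$ for all small $t\geq0$. In that case $x_i(\cdot\,;\xi)$ is a Carath\'eodory solution on a short interval. By analyticity and the Cayley--Hamilton theorem, the set of such states is
$$
\cW_i=\{\xi\mid(-1)^iY_i^n(\xi)\succeq0\}.
$$

\begin{definition}
The \emph{matching order} $k\in\{1,2,\ldots,\infty\}$ is the supremum of the integers $r\geq1$ for which the identity $Y_1^{r-1}=MY_2^{r-1}$ holds with some $M\in\cM_r$. We put
$$
\cS=\{\xi\mid y_1^j(\xi)=0\text{ for all }j<k\}=\{\xi\mid y_2^j(\xi)=0\text{ for all }j<k\}.
$$
\end{definition}

If $\xi\notin\cS$, the first nonzero terms of the sequences $(y_1^j(\xi))_j$ and $(y_2^j(\xi))_j$ have the same index and the same sign. Hence
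\begin{equation}\label{e:off}
\text{every }\xi\notin\cS\text{ lies in exactly one of }\cW_1,\ \cW_2.
\end{equation}

\begin{lemma}\label{l:k}
Let $U_j$ be the real linear span of the functions $y_2^0,\ldots,y_2^j$.
\begin{enumerate}
\item We have $k\geq r$ if and only if for each $0\leq j\leq r-2$ there is $m_j>0$ such that
\begin{equation}\label{e:tri}
L_1y_2^j\in m_jy_2^{j+1}+U_j.
\end{equation}
\item If $k<\infty$, then $c^T,c^TA_2,\ldots,c^TA_2^{k-1}$ are linearly independent, so that $k\leq n$ and $\cS\neq\varnothing$. Moreover, there is no $m>0$ such that $y_1^k=my_2^k$ on $\cS$.
\item If $k=\infty$, or if $k<\infty$ and $y_i^k$ vanishes on $\cS$, then $\cS$ is invariant under mode $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Applying $L_1$ to the rows of $Y_2^{r-1}=M^{-1}Y_1^{r-1}$ gives \eqref{e:tri} with $m_j=M_{j+1,j+1}/M_{jj}$. Conversely, \eqref{e:tri} gives $y_1^j\in m_0\cdots m_{j-1}y_2^j+U_{j-1}$ for $1\leq j\leq r-1$ by induction.

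2. If the rows are dependent, then $k\geq2$ and every $c^TA_2^j$ is a combination of $c^T,\ldots,c^TA_2^{k-2}$. Every function $L_1y_2^j-y_2^{j+1}=c^TA_2^j(F_1-F_2)$ is then a combination of those with $j\leq k-2$, which lie in $U_{k-1}$. So \eqref{e:tri} also holds for $j=k-1$, contradicting the definition of $k$. Next, an affine function that vanishes on $\cS$ belongs to $U_{k-1}$. If this applied to $y_1^k-my_2^k$ with $m>0$, we could add a row to $M$, which is again a contradiction.

3. For $k=\infty$ this follows from analyticity. In the other case $y_i^k$ is a combination of $y_i^0,\ldots,y_i^{k-1}$, so $Y_i^{k-1}$ satisfies a homogeneous linear differential equation along mode $i$.
\end{proof}

In particular, $k$ and $\cS$ are obtained from $Y_1^n$ and $Y_2^n$ by Gaussian elimination.

\section{Uniqueness of solutions}\label{s:uni}

Our main result is the following.

\begin{theorem}\label{t:main}
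Right-uniqueness holds for \eqref{e:sys} at every state if and only if one of the following conditions is satisfied:
\begin{enumerate}
\item[(a)] $k\leq2$, and each $\xi\in\cS$ satisfies $y_1^k(\xi)>0$ or $y_2^k(\xi)<0$.
\item[(b)] $k<\infty$, and the pair $(y_1^k,y_2^k)$ is constant on $\cS$, equal to $(\rho,0)$ or to $(0,-\rho)$ for some $\rho>0$.
\item[(c)] $k=\infty$, and $A_1\xi+e_1=A_2\xi+e_2$ for all $\xi\in\cS$.
\end{enumerate}
\end{theorem}

It will be deduced from a statement about individual states. Let
$$
\cZ=\{\xi\in\cS\mid y_1^k(\xi)=y_2^k(\xi)=0\}\ \text{ if }k<\infty,\qquad \cZ=\varnothing\ \text{ if }k=\infty.
$$

\begin{theorem}\label{t:point}
Let $\xi\in\R^n\setminus\cZ$.
\begin{enumerate}
\item If both modes are admissible at $\xi$, then right-uniqueness holds at $\xi$ if and only if $x_1(\cdot\,;\xi)=x_2(\cdot\,;\xi)$.
\item If exactly one mode is admissible at $\xi$, then right-uniqueness holds at $\xi$.
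\item If neither mode is admissible at $\xi$, then $k<\infty$, and right-uniqueness holds at $\xi$ if and only if $k\leq2$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{s:pf}. To compare them with \cite[Theorem 3.1]{tc}, let $h_i$ be the largest integer for which $c^T,\ldots,c^TA_i^{h_i}$ are independent, and let $h=\min\{h_1,h_2\}$. That theorem says that right-uniqueness at every state implies one of the following:
\begin{enumerate}
\item[(N1)] $Y_1^j-MY_2^j$ is a constant vector $\succ0$ for some $1\leq j\leq h+1$ and $M\in\cM_{j+1}$.
\item[(N2)] $h_1\neq h_2$, $k\geq h+1$, and $(-1)^{i-1}y_i^{h+1}>0$ on $\{Y_i^h=0\}$ for the index $i$ with $h_i=h$.
\item[(N3)] $h_1=h_2$ and $k\geq h+2$.
\end{enumerate}
It also decides uniqueness under (N3). By Lemma~\ref{l:k}, (N3) means $k=\infty$, and the criterion of \cite{tc} for this case is our condition (c). The new content of Theorem~\ref{t:main} therefore concerns finite $k$.

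Each of (N1)--(N3) implies $\cZ=\varnothing$, so that Theorem~\ref{t:point} then covers all states. Indeed, under (N1) let $l$ be the index of the first nonzero entry. Then $k\geq l$, and $Y_1^l$ and $Y_2^l$ have no common zero. Under (N2) the same holds with $l=h+1$.

The first corollary removes the exceptional set $\Omega$ from \cite[Theorem 3.4]{tc}.

\begin{corollary}
If $Y_1^2-MY_2^2$ is a constant vector $\succ0$ for some $M\in\cM_3$, then right-uniqueness holds at every state.
\end{corollary}

\begin{proof}
Let $l$ be the index of the first nonzero entry. Since $c\neq0$, we have $l\in\{1,2\}$. Also $k\geq l$, and $y_1^l-M_{ll}y_2^l>0$ on $\cS$. If $k=l$, then (a) holds. If $k>l$, then $\cS$ is empty, so $k=\infty$ and (c) holds.
\end{proof}

The second corollary completes the classification of linear relay systems begun in \cite{phn}.

\begin{corollary}
Let $F_1(x)=Ax+b$, $F_2(x)=Ax-b$ and $f=0$, where $b\neq0$. Right-uniqueness holds at every state if and only if $\col(c^Tb,c^TAb)\succ0$.
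\end{corollary}

\begin{proof}
Note that $0\in\cS$ in both of the following cases. If all $c^TA^{j-1}b$ vanish, then $k=\infty$ and (c) fails. Otherwise let $\mu=c^TA^{j-1}b$ be the first nonzero one. Then $Y_1^{j-1}=Y_2^{j-1}$ vanishes at the origin and $y_1^j(0)=\mu=-y_2^j(0)$. Hence $k=j$ and (b) fails. As $y_1^k-y_2^k\equiv2\mu$, condition (a) holds exactly when $j\leq2$ and $\mu>0$.
\end{proof}

\begin{example}
Consider the integrator chain with $y^{(n)}=1$ for $y<0$ and $y^{(n)}=-\rho$ for $y>0$, where $\rho\geq0$. Here $k=n$ and $\cS=\{0\}$. For all $n$ and $\rho$, (N1) holds and (N3) fails. By Theorem~\ref{t:main}, all solutions are right-unique if and only if $n\leq2$ or $\rho=0$. The case $n=3$, $\rho=1$ is the example of \cite{phn}.
\end{example}

The set $\cZ$ cannot be dropped from Theorem~\ref{t:point}, as a two-fold singularity of the kind studied in \cite{teixeira} shows.

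\begin{example}
Let $n=3$, $y=x_1$, $F_1=\col(x_3,\frac54,1)$ and $F_2=\col(x_2,-1,-\frac54)$. Then $k=1$, the origin lies in $\cZ$, and neither mode is admissible there. For $s>0$, mode 2 takes $(0,2s,s)$ to $(0,-2s,-4s)$ in time $4s$, and mode 1 takes this point to $(0,8s,4s)$ in time $8s$. Concatenating these arcs for $s=4^{-j}s_0$, $j\geq0$, gives a solution from the origin. Different $s_0\in[1,4)$ give solutions that differ on every interval $[0,\eps)$.
\end{example}

We end this section by allowing an input $u$. Let
\begin{equation}\label{e:inp}
F_i=A_ix+B_iu+e_i,\qquad y=c^Tx+d^Tu+f,\qquad c\neq0.
\end{equation}
Introduce independent variables $u_0,u_1,\ldots$ for $u$ and its derivatives, and put
$$
L_i\varphi=\frac{\partial\varphi}{\partial x}F_i+\sum_{l\geq0}\frac{\partial\varphi}{\partial u_l}u_{l+1}.
$$
Then $y_i^j=L_i^jy$ is an affine function of $(x,u_0,\ldots,u_j)$. We define $k$ and $\cS$ as before, with $\cS$ now a set of sequences $(x,u_0,u_1,\ldots)$. The first two parts of Lemma~\ref{l:k} hold with the same proof, so again $k\leq n$ or $k=\infty$.

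\begin{theorem}\label{t:inp}
The system \eqref{e:sys} with the data \eqref{e:inp} has a right-unique Filippov solution for every initial state and every real-analytic input if and only if (a), (b) or (c) holds, where the equality in (c) is read as $F_1=F_2$ on $\cS$.
\end{theorem}

\section{Switching behavior}\label{s:sw}

We now describe the solutions that start where neither mode can continue. A Carath\'eodory solution on $[0,\eps]$ is called \emph{chattering} if the zeros of $y(x(t))$ in $(0,\eps)$ accumulate at $0$ and each of them is a transversal crossing, that is, $y_1^1y_2^1>0$ there. In the terminology of \cite{tc}, $0$ is a left Zeno time of such a solution.

\begin{theorem}\label{t:zeno}
Let $\xi\notin\cZ\cup\cW_1\cup\cW_2$.
\begin{enumerate}
\item If $k\leq2$, there is no Carath\'eodory solution for $\xi$. The Filippov solution initially stays in $\cS$ and satisfies
\begin{equation}\label{e:slide}
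\dot x=\frac{y_1^kF_2-my_2^kF_1}{y_1^k-my_2^k},
\end{equation}
where $m$ is the last diagonal entry of the matrix $M$ in $Y_1^{k-1}=MY_2^{k-1}$. The denominator is positive at $\xi$.
\item If $k\geq3$, there are uncountably many chattering solutions for $\xi$, no two of which agree on a right neighborhood of $0$.
\end{enumerate}
\end{theorem}

Suppose that right-uniqueness holds at every state. Then $\cZ=\varnothing$ by Theorem~\ref{t:main}, so immediately after any time instant a solution follows mode 1, mode 2 or \eqref{e:slide}. Thus uniqueness rules out left Zeno times, provided that sliding is counted as a third mode. The next theorem determines when this third mode is not needed.

\begin{theorem}\label{t:car}
The following statements are equivalent:
\begin{enumerate}
\item For every initial state there is a Carath\'eodory solution, and any two such solutions agree on a right neighborhood of $0$.
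\item Right-uniqueness holds at every state, and all Filippov solutions are forward Carath\'eodory solutions.
\item Condition (b) or (c) of Theorem~\ref{t:main} holds.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{s:pf}

Replacing $(F_1,F_2,y)$ by $(F_2,F_1,-y)$ exchanges $\cW_1$ with $\cW_2$ and turns $(y_1^j,y_2^j)$ into $(-y_2^j,-y_1^j)$. It does not change the solutions, $k$, $\cS$, $\cZ$ or equation \eqref{e:slide}. We refer to this as \emph{symmetry}.

\subsection{Proof of Theorems~\ref{t:point} and \ref{t:zeno}}\label{s:loc}

With Theorem~\ref{t:inp} in mind, we prove the lemmas below for arbitrary $F_1$, $F_2$ and $y$ that are real-analytic near a point $\xi$. We assume that, for some $r\geq1$ and some constant $M\in\cM_r$,
\begin{equation}\label{e:H}
Y_1^{r-1}=MY_2^{r-1}\ \text{ near }\xi,\qquad Y_2^{r-1}(\xi)=0,\qquad y_1^r(\xi)\neq0.
\end{equation}
Solutions start at or near $\xi$ and are considered on $[0,\eps]$, where $\eps\leq\frac12$ will be decreased finitely many times. The positive constants $C$ and $\gamma$, and those implied by $O(\cdot)$, may change from line to line. They do not depend on $t$ or on the solution, and they remain valid when $\eps$ is decreased. Functions of the state are evaluated along the solution $x$ unless indicated otherwise.

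Put
$$
z_j=y_2^j,\qquad w=z_{r-1},\qquad a_i=L_iw.
$$
Then $z_0=y$ and $a_2=y_2^r$. On $\{Y_2^{r-1}=0\}$ we have $a_1=y_1^r/M_{r-1,r-1}$, so $a_1(\xi)$ has the sign of $y_1^r(\xi)$. The computation in Lemma~\ref{l:k}.1 and \eqref{e:lam} give, almost everywhere,
\begin{align}
\dot z_j&=(1-\lambda+\lambda m_j)z_{j+1}+\lambda\sum_{l\leq j}n_{jl}z_l\qquad(0\leq j\leq r-2),\label{e:z}\\
\dot w&=\lambda a_1+(1-\lambda)a_2,\label{e:w}
\end{align}
with constants $m_j>0$ and $n_{jl}$. Further, let
$$
x^*(t)=x_2(t;\xi),\qquad a^*(t)=a_2(x^*(t))=\frac{d^r}{dt^r}y(x^*(t)),\qquad\Lambda(t)=\int_0^t\lambda.
$$
The analytic function $y(x^*(t))$ vanishes at $0$ together with its first $r-1$ derivatives. So either it vanishes identically, and so does $a^*$, or both have the same strict sign for small $t>0$. Since $\dot x=F_2(x)+\lambda(F_1-F_2)(x)$, Gronwall's inequality yields
\begin{equation}\label{e:gr}
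\|x(t)-x^*(t)\|\leq C\big(\|x(0)-\xi\|+\Lambda(t)\big).
\end{equation}

\subsubsection{One admissible mode}

\begin{lemma}\label{l:one}
Assume \eqref{e:H}, and let $i$ be the only admissible mode at $\xi$. Then every Filippov solution for $\xi$ equals $x_i(\cdot\,;\xi)$ on $[0,\eps]$.
\end{lemma}

\begin{proof}
Let $\varsigma=\sgn y_1^r(\xi)$. If $\varsigma=1$, then $i=2$ and $a^*\geq0$ on $[0,\eps]$. If $\varsigma=-1$, then $i=1$ and $a^*<0$ on $(0,\eps]$. In both cases $\varsigma a_1\geq\gamma$. Define
$$
q_{r-1}(t)=\varsigma\int_0^t\big(\lambda a_1+(1-\lambda)a^*\big),\qquad q_j(t)=\int_0^tq_{j+1}\quad(0\leq j\leq r-2).
$$
These functions are continuous, nonnegative and nondecreasing, and $q_{r-1}\geq\gamma\Lambda$. We claim that
\begin{equation}\label{e:cmp}
\gamma q_j\leq\varsigma z_j\leq Cq_j\qquad(0\leq j\leq r-1).
\end{equation}
By \eqref{e:w} and \eqref{e:gr},
$$
|\varsigma w-q_{r-1}|\leq\int_0^t|a_2-a^*|\leq Ct\Lambda\leq Ctq_{r-1},
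$$
which proves \eqref{e:cmp} for $j=r-1$. Suppose that it holds for $j+1$. By \eqref{e:z}, the vector $(z_0,\ldots,z_j)$ solves a linear equation with bounded coefficients, zero initial value and a forcing term of size $O(q_{j+1})$. Hence $|z_l|\leq Cq_j$ for $l\leq j$. Integrating \eqref{e:z} now gives $\varsigma z_j\geq(\gamma-Ct)q_j$. This proves the claim.

If $\varsigma=-1$, then $q_0>0$ on $(0,\eps]$. So $y<0$ there and $x$ follows mode 1. If $\varsigma=1$, then $\Lambda(t)>0$ implies $q_0(t)>0$, hence $y>0$ and $\lambda(t)=0$. Thus $\Lambda\dot\Lambda=0$ almost everywhere, so $\Lambda\equiv0$ and $x$ follows mode 2.
\end{proof}

\subsubsection{No admissible mode: orders one and two}

Suppose now that \eqref{e:H} holds and neither mode is admissible at $\xi$. Then $y_1^r(\xi)>0$, and
\begin{equation}\label{e:p}
a^*(t)=-\beta t^p+O(t^{p+1})
\end{equation}
for some $\beta>0$ and some integer $p\geq0$. In particular $a_2(\xi)\leq0$, so $a_1\geq\gamma$ and $a_1-a_2\geq\gamma$ near $\xi$. The following estimate holds for every $r$.

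\begin{lemma}\label{l:est}
Fix $C_0>0$. For small $\delta\geq0$, every Filippov solution with $w(x(0))=\delta$ and $\|x(0)-\xi\|\leq C_0\delta$ satisfies
\begin{equation}\label{e:est}
\|x-x^*\|+|a_2+\beta t^p|\leq C\big(|w|+t^{p+1}\big)\quad\text{on }[0,\eps].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:w} and \eqref{e:gr},
$$
w-\int_0^ta^*=\delta+\int_0^t\lambda(a_1-a_2)+\int_0^t(a_2-a^*)\geq\delta+\gamma\Lambda-Ct(\delta+\Lambda).
$$
For small $\eps$ this gives $\delta+\Lambda\leq C(|w|+t^{p+1})$. Now use \eqref{e:gr} and \eqref{e:p}.
\end{proof}

\begin{lemma}\label{l:two}
Assume \eqref{e:H} with $r\leq2$, and let neither mode be admissible at $\xi$. Then every Filippov solution for $\xi$ satisfies, on $[0,\eps]$,
\begin{equation}\label{e:sl}
Y_2^{r-1}=0,\qquad\dot x=\frac{a_1F_2-a_2F_1}{a_1-a_2}.
\end{equation}
It is unique on $[0,\eps]$, and it is not a Carath\'eodory solution on any subinterval.
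\end{lemma}

\begin{proof}
It suffices to show that $y=w=0$. Indeed, \eqref{e:est} then gives $a_2<0$ on $(0,\eps]$, and \eqref{e:w} forces $\lambda=-a_2/(a_1-a_2)\in(0,1)$ almost everywhere. This yields the differential equation in \eqref{e:sl}, whose right-hand side is analytic near $\xi$. Below we use that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

Let $r=1$, so that $w=y$. Where $y<0$ we have $\dot y=a_1>0$. Where $y>0$ we have $\dot y=a_2\leq Cy$ by \eqref{e:est}. So $\frac{d}{dt}|y|\leq C|y|$ almost everywhere, and $y\equiv0$.

Let $r=2$. Write $y^\pm=\max\{\pm y,0\}$ and consider the absolutely continuous functions
$$
E=\frac12w^2+\frac{a_1}{m_0}y^-,\qquad V=E-a_2y^+.
$$
At almost every time with $y=0$ we have $\dot y=0$, and hence $w=0$ by \eqref{e:z}. So $E$, $V$, $\dot E$ and $\dot V$ vanish almost everywhere on $\{y=0\}$. Where $y<0$ we have $\dot y=m_0w+n_{00}y$ and $\dot w=a_1$. The terms containing $w$ cancel in $\dot E$, and we get
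\begin{equation}\label{e:neg}
V=E,\qquad\dot E=\frac{L_1a_1+n_{00}a_1}{m_0}\,y^-\leq CE.
\end{equation}
Where $y>0$ we have $\dot y=w$ and $\dot w=a_2$, so
\begin{equation}\label{e:pos}
\dot E=wa_2,\qquad\dot V=-(L_2a_2)\,y.
\end{equation}

We first bound $E$. By \eqref{e:est}, \eqref{e:neg} and \eqref{e:pos}, $\dot E\leq C(t^p\sqrt E+E)$ almost everywhere. Applying Gronwall's inequality to $\sqrt{E+\alpha}$ and letting $\alpha\downarrow0$ gives $\sqrt E\leq Ct^{p+1}$. Hence $\|x-x^*\|=O(t^{p+1})$ by \eqref{e:est}. Since $(L_2a_2)(x^*)=\dot a^*$ and $a^*$ is analytic, it follows that along $x$
$$
a_2=-\beta t^p+O(t^{p+1}),\qquad L_2a_2=-p\beta t^{p-1}+O(t^p).
$$
So on $(0,\eps]$ we have $a_2<0$, $V\geq E\geq0$ and $L_2a_2/a_2\leq p/t+C$. Together with \eqref{e:neg} and \eqref{e:pos} this gives
$$
\dot V\leq(p/t+C)V\quad\text{almost everywhere}.
$$
Therefore $t^{-p}e^{-Ct}V$ is nonincreasing on $(0,\eps]$. It tends to $0$ as $t\downarrow0$, because $E=O(t^{2p+2})$ and $a_2y^+=O(t^{p+1})$. Thus $V\equiv0$, which means $y=w=0$.
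\end{proof}

\subsubsection{No admissible mode: orders three and higher}

We begin with a single excursion away from the switching surface. Let $(Jg)(s)=\int_0^sg$. Call a function on $[0,T]$ \emph{unimodal} if, for some $s_0\in(0,T]$, it increases strictly on $[0,s_0]$ and decreases strictly on $[s_0,T]$.

\begin{lemma}\label{l:arc}
For each $r\geq3$ there is $\eta>0$ with the following property. Let $g$ be continuous and nondecreasing on $[0,T]$ and positive on $(0,T]$, and let $0\leq KT\leq\eta$. Suppose that $\phi\in C^r[0,T]$ satisfies
$$
\phi(0)=0,\qquad\phi^{(j)}(0)>0\quad(1\leq j\leq r-1),\qquad|\phi^{(r)}+g|\leq\eta g+K|\phi^{(r-1)}|.
$$
Then $\phi$ is unimodal. If in addition $\phi(T)=0$, then
\begin{gather}
\phi^{(j)}(T)<0\quad(1\leq j\leq r-1),\qquad|\phi^{(j)}(T)|\leq2T|\phi^{(j+1)}(T)|\quad(1\leq j\leq r-2),\label{e:cone}\\
|\phi'(T)|\geq\frac54\phi'(0)+\frac{(J^rg)(T)}{4T}.\label{e:grow}
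\end{gather}
\end{lemma}

\begin{proof}
Let $\sigma=(1+\frac1{4r})^{1/2}$ and choose $\eta\in(0,\frac12)$ with $e^\eta/(1-\eta)\leq\sigma$. By hypothesis, $\phi^{(r)}=\kappa\phi^{(r-1)}-\tilde g$ for measurable functions with $|\kappa|\leq K$ and $|\tilde g-g|\leq\eta g$. Put $\theta=\exp(J\kappa)$. Any ratio of two values of $\theta$ is at most $e^\eta$, and
\begin{equation}\label{e:voc}
\phi^{(r-1)}=\theta\,\big[\phi^{(r-1)}(0)-J(\tilde g/\theta)\big].
\end{equation}
The bracket is strictly decreasing. So $\phi^{(r-1)}$ is positive on $[0,s_0)$ and negative on $(s_0,T]$ for some $s_0\in(0,T]$. If $\phi^{(j+1)}$ has a sign pattern of this kind, then $\phi^{(j)}$ is unimodal, and for $j\geq1$ it has such a sign pattern too. By induction, $\phi^{(r-2)},\ldots,\phi$ are unimodal.

Let $\phi(T)=0$. For $0\leq j\leq r-2$ we have $\phi^{(j)}(0)\geq0$, so $\phi^{(j)}(T)\leq0$ forces $\phi^{(j+1)}(T)<0$. This gives the signs in \eqref{e:cone}. Moreover, $\phi^{(j)}\geq2\phi^{(j)}(T)$ on $[0,T]$ for $1\leq j\leq r-1$. For $j\leq r-2$ this follows from unimodality, and for $j=r-1$ from \eqref{e:voc} and $e^\eta\leq2$. Integrating gives the remaining inequalities in \eqref{e:cone}.

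By \eqref{e:voc}, $\phi(s)=\phi'(0)s+Q(s)-R(s)$, where
$$
Q(s)=\sum_{j=2}^{r-2}\phi^{(j)}(0)\frac{s^j}{j!}+\phi^{(r-1)}(0)(J^{r-1}\theta)(s),\qquad R=J^{r-1}\big(\theta J(\tilde g/\theta)\big).
$$
This is where $r\geq3$ is used. From $\sigma^{-1}\leq\theta\leq\sigma$ we get
$$
TQ'(T)\leq\sigma^2(r-1)Q(T)\leq(r-\tfrac34)Q(T).
$$
Next, $\sigma^{-1}Jg\leq\theta J(\tilde g/\theta)\leq\sigma Jg$. The function
$$
s^{-r}(J^rg)(s)=\int_0^1\frac{(1-\tau)^{r-1}}{(r-1)!}\,g(s\tau)\,d\tau
$$
is nondecreasing, so $T(J^{r-1}g)(T)\geq r(J^rg)(T)$. Hence
$$
TR'(T)\geq\sigma^{-2}rR(T)\geq(r-\tfrac14)R(T).
$$
Since $Q(T)=R(T)-T\phi'(0)$, the two estimates give
$$
-T\phi'(T)\geq(r-\tfrac74)T\phi'(0)+\tfrac12R(T).
$$
As $r\geq3$ and $R(T)\geq\frac12(J^rg)(T)$, this proves \eqref{e:grow}.
\end{proof}

\begin{lemma}\label{l:three}
Assume \eqref{e:H} with $r\geq3$. Let neither mode be admissible at $\xi$, and let the gradients of $z_0,\ldots,z_{r-1}$ at $\xi$ be linearly independent. Then there are uncountably many chattering solutions for $\xi$, no two of which agree on a right neighborhood of $0$.
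\end{lemma}

\begin{proof}
By the independence assumption, there is a smooth curve $\xi_\delta$ with $\xi_0=\xi$ and $Y_2^{r-1}(\xi_\delta)=\col(0,\delta,\ldots,\delta)$. For small $\delta>0$ let $x^\delta$ be a Filippov solution for $\xi_\delta$. Lemma~\ref{l:est} applies to these solutions, with $C$ and $\eps$ independent of $\delta$.

\emph{Step 1: the solutions $x^\delta$.} Call a state with $y=0$ \emph{positive} if $y_2^j>0$ for $1\leq j\leq r-1$, and \emph{negative} if $y_1^j<0$ for $1\leq j\leq r-1$. Thus $\xi_\delta$ is positive. On $\{y=0\}$ we have $y_1^1=m_0z_1$. So every Filippov solution enters $\{y>0\}$ at once from a positive state, and $\{y<0\}$ from a negative state.

Suppose that $x^\delta(\bar t)$ is positive. Then $x^\delta$ follows mode 2 until the next zero of $y$ or until time $\eps$. By \eqref{e:est}, for small $\eps$ Lemma~\ref{l:arc} applies on this interval with
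$$
\phi(s)=y(x^\delta(\bar t+s)),\qquad g(s)=\beta(\bar t+s)^p,
$$
and with $K$ equal to the constant in \eqref{e:est}. At the next zero, \eqref{e:cone} gives $z_j<0$ and $|z_l|\leq2\eps|z_j|$ for $0\leq l<j\leq r-1$. Since $y_1^j=M_{jj}z_j+\sum_{l<j}M_{jl}z_l$, that state is negative if $\eps$ is small.

Suppose that $x^\delta(\bar t)$ is negative. For small $\eps$ and $\delta$, Lemma~\ref{l:arc} applies along mode 1 with $\phi(s)=-y(x^\delta(\bar t+s))$, $g\equiv y_1^r(\xi)$ and $K=0$. The same argument with $M^{-1}$ shows that the state at the next zero is positive.

Let $0=t_0<t_1<\cdots$ be the successive zeros so obtained, and put $v_\nu=|z_1(x^\delta(t_\nu))|$ and $\ell=r+p-1$. On arcs of either type $g(s)\geq\gamma s^p$, so \eqref{e:grow} gives
$$
v_\nu\geq\tfrac54v_{\nu-1}+\gamma(t_\nu-t_{\nu-1})^\ell.
$$
As $v_0=\delta>0$ and $z_1$ is bounded, there are only finitely many $t_\nu$. The arcs described above therefore cover $[0,\eps]$, and $x^\delta$ is unique. Moreover,
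$$
t_\nu\leq\sum_{\mu=1}^\nu(v_\mu/\gamma)^{1/\ell}\leq(v_\nu/\gamma)^{1/\ell}\sum_{j\geq0}(4/5)^{j/\ell}.
$$
Hence, uniformly in $\delta$,
\begin{equation}\label{e:low}
|z_1(x^\delta(t))|\geq\gamma t^\ell\quad\text{whenever }y(x^\delta(t))=0.
\end{equation}

\emph{Step 2: limits are chattering.} The $x^\delta$ are uniformly Lipschitz. A uniform limit of Filippov solutions is a Filippov solution, as one sees by taking a weak-$*$ limit of the functions $\lambda$ in the integrated form of \eqref{e:lam}. So every sequence $\delta\to0$ has a subsequence along which $x^\delta$ converges uniformly to a Filippov solution $x$ for $\xi$.

Let $t\in(0,\eps)$ be a zero of $y(x)$. We claim that it is a limit of zeros of the functions $y(x^\delta)$. Otherwise, along a further subsequence, they all have one and the same strict sign on an open interval $I\ni t$. Then $x$ follows a single mode $i$ on $I$. By unimodality,
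$$
0=|y(x(t))|\geq\min\{|y(x(t'))|,|y(x(t''))|\}\quad\text{for all }t'<t<t''\text{ in }I.
$$
So $y(x)$ vanishes on one side of $t$ in $I$, and $y_i^j(x(t))=0$ for all $j$. For $i=1$ this contradicts $y_1^r>0$. For $i=2$ it gives $w=a_2=0$ at time $t$, which contradicts \eqref{e:est} for small $\eps$. The claim follows.

By \eqref{e:low}, $z_1\neq0$ at every zero of $y(x)$ in $(0,\eps)$. These zeros are thus transversal crossings. In particular they are isolated, and $x$ is a Carath\'eodory solution. They accumulate at $0$, since otherwise one of the modes would be admissible at $\xi$. So $x$ is chattering.

\emph{Step 3: counting the limits.} Fix $\tau\in(0,\eps)$, and let $N(\delta)$ be the number of zeros of $y(x^\delta)$ in $(0,\tau)$. It is finite by Step 1. It tends to infinity as $\delta\to0$, because every limit in Step 2 changes sign infinitely often in $(0,\tau)$.

By uniqueness and compactness, $x^\delta$ depends continuously on $\delta>0$. All zeros, including the one at time $0$, are transversal. So $N$ is constant near any $\delta>0$ with $y(x^\delta(\tau))\neq0$. It follows that $y(x^\delta(\tau))=0$ for arbitrarily small $\delta$, and Step 2 provides a chattering solution with a zero at $\tau$.

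A chattering solution has only countably many zeros, while $\tau$ was arbitrary. So there are uncountably many chattering solutions. Two of them that agree near $0$ agree on $[0,\eps]$, since continuation is unique off the switching surface and at transversal crossings.
\end{proof}

\subsubsection{Completion of the proof}\label{s:fin}

Suppose first that both modes are admissible at $\xi$; here we argue as in \cite{tc}. Both mode trajectories are Carath\'eodory solutions near $0$. If they differ, then by analyticity they differ on every interval $[0,\eps)$. If both equal $x^*$, then $F_1(x^*)=F_2(x^*)$, and any Filippov solution $x$ for $\xi$ satisfies
$$
\|\dot x-\dot x^*\|=\big\|\lambda\big(F_1(x)-F_1(x^*)\big)+(1-\lambda)\big(F_2(x)-F_2(x^*)\big)\big\|\leq C\|x-x^*\|.
$$
Hence $x=x^*$. This proves Theorem~\ref{t:point}.1.

Now let at most one mode be admissible. If $y(\xi)\neq0$, then exactly one is, and uniqueness is clear. Otherwise, let $r\geq1$ be the least index with $(y_1^r(\xi),y_2^r(\xi))\neq(0,0)$. It exists because not both modes are admissible, and $r\leq k$ because $\xi\notin\cZ$. By symmetry we may assume that $y_1^r(\xi)\neq0$. Then \eqref{e:H} holds, and Lemma~\ref{l:one} gives Theorem~\ref{t:point}.2.

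If neither mode is admissible, then $\xi\in\cS$ by \eqref{e:off}, so $k=r<\infty$. For $k\leq2$ we apply Lemma~\ref{l:two}; on $\cS$, equation \eqref{e:sl} is \eqref{e:slide}. For $k\geq3$ we apply Lemma~\ref{l:three}, whose independence assumption holds by Lemma~\ref{l:k}.2. This proves Theorem~\ref{t:point}.3 and Theorem~\ref{t:zeno}.\qed

\subsection{Proof of Theorem~\ref{t:main}}

\subsubsection{Sufficiency}\label{s:suf}

Under (a) or (b), no point of $\cS$ satisfies $y_1^k\leq0\leq y_2^k$. Together with \eqref{e:off}, this shows that $\cZ$ and $\cW_1\cap\cW_2$ are empty. Under (a), the claim now follows from Theorem~\ref{t:point}. Under (b), $\cS$ is invariant under one of the modes by Lemma~\ref{l:k}.3. So exactly one mode is admissible at each state, and Theorem~\ref{t:point}.2 applies.

Under (c), states outside $\cS$ are covered by \eqref{e:off} and Theorem~\ref{t:point}.2. For $\xi\in\cS$, the trajectory $x_2(\cdot\,;\xi)$ stays in $\cS$, where $F_1=F_2$. It therefore equals $x_1(\cdot\,;\xi)$, and Theorem~\ref{t:point}.1 applies.

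\subsubsection{Necessity}\label{s:nec}

We use only that any two \emph{Carath\'eodory} solutions with the same initial state agree near $0$. If $k=\infty$, both modes are admissible at each $\xi\in\cS$. Their trajectories must coincide, which gives (c).

Let $k<\infty$, and consider the nonempty affine set
$$
\cP=\{(y_1^k(\xi),y_2^k(\xi))\mid\xi\in\cS\}\subseteq\R^2,
$$
whose points we denote by $(\alpha_1,\alpha_2)$. By Lemma~\ref{l:k}.2,
\begin{equation}\label{e:line}
\cP\text{ is not contained in a line }\alpha_1=m\alpha_2\text{ with }m>0.
\end{equation}
No point of $\cP$ satisfies $\alpha_1<0<\alpha_2$, since the two modes would then leave the hyperplane on opposite sides.

Suppose that $\cP$ meets the closed quadrant $\alpha_1\leq0\leq\alpha_2$. Then $\cP$ is a boundary point of this quadrant or a line supporting it. The supporting lines are the two axes and the lines in \eqref{e:line}. So $\cP$ lies in an axis and contains a nonzero point of the quadrant. By symmetry we may assume that $y_2^k$ vanishes on $\cS$ and $y_1^k(\xi)<0$ for some $\xi\in\cS$. Then $x_2(\cdot\,;\xi)$ stays in $\cS$ while $x_1(\cdot\,;\xi)$ enters $\{y<0\}$, a contradiction. Hence $\cP$ misses the closed quadrant. For $k\leq2$ this is (a).

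For $k\geq3$, Theorem~\ref{t:zeno}.2 shows in addition that
\begin{equation}\label{e:nos}
\text{no point of }\cP\text{ satisfies }\alpha_1>0>\alpha_2.
\end{equation}
We show that \eqref{e:nos} implies (b), whatever the value of $k$. All points of $\cP$ are now nonzero and satisfy $\alpha_1\alpha_2\geq0$. The affine function $\alpha_1+\alpha_2$ thus has no zero on $\cP$, so it is constant there. Since $|\alpha_i|\leq|\alpha_1+\alpha_2|$, the set $\cP$ is bounded and hence a single point. By \eqref{e:line}, one coordinate of this point is zero. As the point lies outside the closed quadrant, it is $(\rho,0)$ or $(0,-\rho)$ with $\rho>0$.\qed

\subsection{Proof of Theorem~\ref{t:inp}}

For sufficiency, fix an analytic input and adjoin $t$ to the state. This gives an autonomous system with analytic data. Its functions $L_i^jy$ are the $y_i^j$ evaluated at $(x,u(t),\dot u(t),\ldots)$, so they satisfy the matching identities for every finite $r\leq k$. The invariance statement of Lemma~\ref{l:k}.3 holds, with the same proof, for the set of $(t,x)$ at which this sequence lies in $\cS$. The uniqueness arguments of Sections~\ref{s:fin} and \ref{s:suf} use only these facts, Gronwall's inequality, and Lemmas~\ref{l:one} and \ref{l:two}, which were proved for analytic data. They therefore apply unchanged.

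For necessity, suppose first that $k<\infty$. Adjoin $u_0,\ldots,u_k$ to the state, with $\dot u_l=u_{l+1}$ for $l<k$ and $\dot u_k=0$. The result is a system of the form \eqref{e:sys} whose solutions correspond to polynomial inputs. It has the same functions $y_i^j$ for $j\leq k$, and hence the same $k$ and the same set $\cP$. Theorem~\ref{t:main} gives (a) or (b).

Suppose that $k=\infty$, and let $(\xi,\bar u_0,\bar u_1,\ldots)\in\cS$. We construct an analytic input with $u(0)=\bar u_0$ for which $y\equiv0$ along mode 2 from $\xi$. If no $y_2^j$ depends on the input variables, take $u\equiv\bar u_0$. Otherwise, the first one that does has the form $y_2^j=\psi(x)+b^Tu_0$, with $\psi$ affine and $b\neq0$. Apply to mode 2 the affine feedback
$$
u=\bar u_0-\frac{\psi(x)+b^T\bar u_0}{\|b\|^2}\,b.
$$
It generates an analytic input with $u(0)=\bar u_0$ and $y^{(j)}\equiv0$. The lower derivatives of $y$ vanish initially, so $y\equiv0$.

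For this input, $(\xi,u(0),\dot u(0),\ldots)$ lies in $\cS$. Hence $y\equiv0$ along mode 1 as well, and both mode trajectories are solutions. They must coincide, so $F_1=F_2$ at $(\xi,\bar u_0)$. This is (c).\qed

\subsection{Proof of Theorem~\ref{t:car}}

Under (b) or (c), Section~\ref{s:suf} shows that at every state right-uniqueness holds and some mode is admissible. So statement 3 implies statement 2, which clearly implies statement 1.

Assume statement 1. If $k\geq3$, including $k=\infty$, Section~\ref{s:nec} gives (b) or (c). If $k\leq2$, the existence of Carath\'eodory solutions and Theorem~\ref{t:zeno}.1 give \eqref{e:nos}, and Section~\ref{s:nec} again gives (b).\qed

\section{Conclusions}\label{s:con}

We have characterized the bimodal piecewise affine systems whose Filippov solutions are right-unique from every initial state, both without inputs and with real-analytic inputs. For systems without inputs we have also characterized well-posedness in the sense of Carath\'eodory. Sliding of order one or two is compatible with uniqueness, including at the boundary of the sliding region, whereas a restoring action of higher order from both sides produces uncountably many Zeno solutions. We have not decided uniqueness at individual states of $\cZ$, a set that is nonempty only for systems that are already ill-posed. Non-analytic inputs and several intersecting switching hyperplanes are also left for further study.

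\end{document}
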